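# EXACT RECESSION CONDITIONS FOR DUALITY IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Eisenberg's duality theorem [5] for concave and convex homogeneous functions requires that two cones of recession directions, one for each program, reduce to the origin. Our principal result determines exactly how far this requirement can be relaxed. We work in finite dimension, with continuous functions on arbitrary closed convex cones, and suppose both programs feasible. We give necessary and sufficient conditions, on the matrix and the two cones of recession directions, for duality to hold for all functions having these cones. Theorem 1 does this for the full conclusion, with both optima attained, and Theorem 2 for equality of the optimal values. For orthants the conditions are explicit, and linear programming decides whether a given matrix admits a gap between two feasible programs.

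Fix an $m\times n$ matrix $A$ and closed convex cones $K\subset R^m$, $L\subset R^n$ having interior points.\*

> \* This is no restriction, since each space may be replaced by the span of the cone. Signs of transposition are omitted, $|\cdot|$ is the Euclidean norm, and cl, int, ri denote closure, interior and relative interior. Two non-empty convex sets with disjoint relative interiors can be separated *properly*, that is, by a hyperplane not containing both [12, Theorem 11.3].

**Assumption $A_1$.** The functions $\phi:K\to R$ and $\psi:L\to R$ are continuous and positively homogeneous, $\phi$ is concave, and $\psi$ is convex.

The two programs have the feasibility sets

$$
\begin{aligned}
X&=K\cap\{x\mid xAy\le\psi(y),\ \text{all } y\in L\},\\
Y&=L\cap\{y\mid xAy\ge\phi(x),\ \text{all } x\in K\},
\end{aligned}\tag{1}
$$

and the values $p=\sup_X\phi$ and $d=\inf_Y\psi$. Always $p\le d$, and we speak of a *gap* if $p<d$. The full duality statement is

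$$
\phi(x)=\psi(y)\quad\text{for some } x\in X,\ y\in Y. \tag{2}
$$

Consider the closed convex cones

$$
\begin{aligned}
P&=K\cap\{x\mid xAy\le 0,\ \text{all } y\in L\},& U&=P\cap\{x\mid\phi(x)\ge0\},\\
Q&=L\cap\{y\mid xAy\ge 0,\ \text{all } x\in K\},& V&=Q\cap\{y\mid\psi(y)\le0\}.
\end{aligned}\tag{3}
$$

**Assumption $A_2$.** $U=\{0\}$ and $V=\{0\}$.

Theorem 1 of [5] says that, for orthants, $A_1$ and $A_2$ imply (2). Fenchel's theorem in Rockafellar's form [12] allows general cones and needs only that $U$ and $V$ be subspaces; one subspace is enough for $p=d$ (Lemma 1 below; see [1] for linear objectives). McLinden [8] and Nozawa [9] carried the theory to infinite dimensions. Closedness conditions such as those in [5, Theorem 3] and [3], and the saddle value criterion of [2], use the functions themselves and not just $U$ and $V$.

Nearer to our question are results in which part of the data varies freely. Schurr, Tits and O'Leary [14] characterize the matrices for which a conic linear program has no gap, finite or infinite, for any linear data. Ernst and Volle [6] characterize the feasible sets which exclude a gap for every objective. Lourenço [7] gives cones over which feasible dual conic linear programs have no gap. For semidefinite programs, Tunçel and Wolkowicz [15] obtain gaps from a failure of strict complementarity in the homogeneous problems, and Pataki [11] describes all gaps in two variables. To our knowledge the exact condition on $A$, $U$, $V$ has not been found before, even for orthants.

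Some condition is needed even for $p=d$, as a homogeneous version of an example in [12, §30] shows. Take $K=R^3_+$, $L=R^2_+$ and

$$
xAy=\xi_1\eta_1+\xi_3\eta_2,\qquad \phi(x)=\min\big(\xi_3,\sqrt{\xi_1\xi_2}\,\big),\qquad\psi(y)=\eta_2 .
$$

Then $X=K\cap\{\xi_1=0,\ \xi_3\le1\}$ and $Y=L\cap\{\eta_2\ge1\}$, so that $p=0$ and $d=1$.

Call $(\phi,\psi)$ a *feasible pair* if $A_1$ holds and $X$, $Y$ are non-empty, and call $(U,V)$ its *type*. Any closed convex cones $U\subset P$, $V\subset Q$ form a type, as one sees from $\phi=-\operatorname{dist}(\cdot,U)$, $\psi=\operatorname{dist}(\cdot,V)$. With such cones we associate the faces

$$
F=K\cap\{x\mid xAv=0,\ \text{all } v\in V\},\qquad G=L\cap\{y\mid uAy=0,\ \text{all } u\in U\}.
$$

They come from one step of facial reduction [4]. For a feasible pair of type $(U,V)$, the inequalities $\phi(x)\le xAy\le 0$ for $x\in P$, $y\in Y$, and their counterparts for $Q$ and $X$, give

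$$
\begin{gathered}
\phi\le0 \text{ on } P,\qquad \phi=0\text{ on }U,\qquad Y\subset G,\\
\psi\ge0\text{ on }Q,\qquad\psi=0\text{ on }V,\qquad X\subset F .
\end{gathered}\tag{4}
$$

Also $X+P\subset X$ and $Y+Q\subset Y$. Replacing $(K,L,A,\phi,\psi)$ by $(L,K,-A^T,-\psi,-\phi)$ interchanges the two programs; this is what "by symmetry" will mean.

Our first new condition is akin to the feasible-direction conditions of Pataki [10].

**Assumption $A_3$.**

i) For each $x\in F$ there is $u\in U$ with $uAy\le xAy$ for all $y\in L$.

ii) For each $y\in G$ there is $v\in V$ with $xAv\ge xAy$ for all $x\in K$.

The two parts together imply

$$
xAy=0,\qquad\text{all } x\in F,\ y\in G. \tag{5}
$$

We use two standard facts. First, let $f$ be finite, convex and positively homogeneous on a convex cone $D$, and $+\infty$ elsewhere. The supremum of its linear minorants agrees with $f$ on $\operatorname{ri}D$, is $+\infty$ outside $\operatorname{cl}D$, and is $f$ itself if $f$ is lower semicontinuous [12, Corollary 13.2.1 and Theorem 7.4].

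Second, let $S\subset R^n$, $T\subset R^m$ be non-empty closed convex sets, and put $\sigma(y)=\sup_{s\in S}sy$, $\tau(x)=\inf_{t\in T}tx$. Suppose $Ay\in\operatorname{ri}T$ for some $y$ in the relative interior of the set where $\sigma$ is finite. Then Fenchel's theorem [12, Corollary 31.2.1] gives

$$
\sup\{\tau(x)\mid xA\in S\}=\inf\{\sigma(y)\mid Ay\in T\}, \tag{6}
$$

and the supremum is attained when finite. The following consequence is known.

**Lemma 1.** Let $A_1$ hold and let $U$ be a subspace. Then $Y$ is non-empty. If $X$ is non-empty too, then $p=d$ and $p$ is attained.

**Proof.** As in [5], put

$$
S=\{s\mid sy\le\psi(y),\ \text{all }y\in L\},\qquad T=\{t\mid tx\ge\phi(x),\ \text{all }x\in K\}. \tag{7}
$$

Then $\sigma$ and $\tau$ are $\psi$ and $\phi$, extended by $+\infty$ and $-\infty$ respectively. By (6) it suffices to show that $\operatorname{ri}(AL)=A(\operatorname{int}L)$ meets $\operatorname{ri}T$. Otherwise proper separation gives $x$ with $xAy\le0\le tx$ for all $y\in L$, $t\in T$, and these are not all equalities. Then $x\in U$. But then $-x\in U$, which makes them all equalities. q.e.d.

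The next device will give our counterexamples a prescribed type. If the closed convex cone $U$ is not a subspace, choose $u_0\in U$ with $-u_0\notin U$. By separation, choose a linear form $\ell$ with $\ell\ge0$ on $U$ and $\ell(u_0)>0$. Put

$$
g_U(x)=\sqrt{\operatorname{dist}(x,U)^2+\ell(x)^2}-\ell(x).
$$

This function is continuous, convex, positively homogeneous and non-negative, and its zero set is $U$. Since $\operatorname{dist}(x+\lambda u_0,U)\le\operatorname{dist}(x,U)$ for $\lambda\ge0$, we have

$$
g_U(x+\lambda u_0)\to0\quad\text{as }\lambda\to+\infty,\qquad\text{all }x. \tag{8}
$$

Define $v_0$ and $g_V$ in the same way when $V$ is not a subspace.

**Lemma 2.** Let $U\subset P$, $V\subset Q$ be closed convex cones, neither a subspace. Let $(\phi,\psi)$ be a feasible pair with $\phi=0$ on $U$ and $\psi=0$ on $V$. Then $(\phi-g_U,\ \psi+g_V)$ is a feasible pair of type $(U,V)$ with the same $X$, $Y$, $p$, $d$.

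**Proof.** The set $X$ can only grow. If $x$ is in the new set and $y\in L$, then for $\lambda\geq 0$

$$
xAy\le xA(y+\lambda v_0)\le\psi(y)+g_V(y+\lambda v_0),
$$

because $v_0\in Q$, $\psi$ is subadditive and $\psi(v_0)=0$. Letting $\lambda\to\infty$ shows that $x$ was in the old set.

For $x\in X$ we have $x+\lambda u_0\in X$ and $\phi(x+\lambda u_0)\ge\phi(x)$, so (8) gives $\sup_X(\phi-g_U)=p$. Since $\phi\le0$ on $P$, a point of $P$ satisfies $\phi-g_U\ge0$ exactly when it lies in $U$. The rest follows by symmetry. q.e.d.

**Theorem 1.** Let $U\subset P$, $V\subset Q$ be closed convex cones. Then (2) holds for every feasible pair of type $(U,V)$ if and only if at least one of the following is true:

I) $U$ and $V$ are subspaces.

II) One of $U$, $V$ is a subspace and (5) holds.

III) $A_3$ holds.

**Proof.** We begin with sufficiency. In case (I) apply Lemma 1 to both programs. In case (III) take any $x\in X\subset F$. The point $u$ given by $A_3$(i) lies in $X$, and $\phi(u)=0$. Likewise $Y$ contains a point with $\psi(v)=0$, so (2) holds.

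In case (II) let $V$, say, be a subspace. Then $F=K$, so (5) says that $Ay=0$ on $G$. By Lemma 1 and symmetry, $p=d$ and $d$ is attained. Since $Y\subset G$ we have $p\le0$, and it remains to find a point of $U$ in $X$. If there is none, $UA$ is disjoint from the set $S$ of (7). Proper separation then gives $y$ with

$$
sy\le0\le uAy,\qquad\text{all }s\in S,\ u\in U,
$$

not all of these being equalities. It follows that $y\in L$, $\psi(y)\le0$ and $y\in G$. Hence $Ay=0$ and $y\in V$. Then $-y\in V$, so $-sy\le\psi(-y)\le0$ on $S$, and all are equalities after all.

For necessity suppose that (I), (II), (III) all fail. Assume first that neither cone is a subspace. By symmetry let $A_3$(i) fail at $x_1\in F$, so that $U$ is disjoint from

$$
X(x_1)=K\cap\{x\mid xAy\le x_1Ay,\ \text{all }y\in L\}. \tag{9}
$$

The pair $\phi=0$, $\psi(y)=x_1Ay$ has $x_1\in X=X(x_1)$, $0\in Y$ and $p=0$, and $\psi$ vanishes on $V$. Lemma 2 turns it into a pair of type $(U,V)$ with $p=0$ and objective $-g_U$. This objective is negative throughout $X$, so (2) fails.

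Assume next that $V$ is a subspace and $U$ is not. Choose $x_1\in F$, $y_1\in G$ with $\alpha=x_1Ay_1\ne0$, and $\varepsilon>0$ with $\varepsilon|y_1|<|\alpha|$. Put

$$
\phi(x)=xAy_1-g_U(x),\qquad\psi(y)=x_1Ay+\varepsilon\operatorname{dist}(y,V).
$$

Then $x_1\in X$ and $y_1\in Y$. The type is $(U,V)$, because $xAy_1$ is non-positive on $P$ and zero on $U$, while $x_1Ay$ is non-negative on $Q$ and zero on $V$. By (8), $p=\sup_X xAy_1$. This lies between $\alpha$ and $\psi(y_1)\le\alpha+\varepsilon|y_1|$, so $p\ne0$. A maximizer of $\phi$ on $X$ would have $g_U(x)=0$, hence $x\in U$ and $p=\phi(x)=0$. Thus (2) fails. q.e.d.

Case (I), where feasibility is automatic by Lemma 1, contains Eisenberg's theorem. In the other two cases the common value is zero.

When only $p=d$ is wanted, a further condition appears, which concerns $A$, $K$, $L$ alone. Let $r$ be the rank of $A$ and write $A=BC$, where $B$ is $m\times r$ and $C$ is $r\times n$. The cones

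$$
K'=KB,\qquad L'=CL
$$

have interior points in $R^r$, but need not be closed. Put

$$
P'=\operatorname{cl}K'\cap\{s\mid st\le0,\ \text{all }t\in L'\},\qquad
Q'=\operatorname{cl}L'\cap\{t\mid st\ge0,\ \text{all }s\in K'\}.
$$

**Assumption $A_4$.**

i) If $0\ne t\in Q'$, $s\in\operatorname{cl}K'$ and $st=0$, then $s\in P'$; if moreover $s\in K'$, then $s=0$.

ii) If $0\ne s\in P'$, $t\in\operatorname{cl}L'$ and $st=0$, then $t\in Q'$; if moreover $t\in L'$, then $t=0$.

The choice of factorization is immaterial, since a change replaces $(s,t)$ by $(sM,M^{-1}t)$ with $M$ invertible.

**Lemma 3.** If $A_4$ holds then $p=d$ for every feasible pair.

**Proof.** Consider the closed convex subsets of $R^r$

$$
S'=\{s\mid sCy\le\psi(y),\ \text{all }y\in L\},\qquad T'=\{t\mid xBt\ge\phi(x),\ \text{all }x\in K\}.
$$

We have $X=K\cap\{x\mid xB\in S'\}$ and $Y=L\cap\{y\mid Cy\in T'\}$, so both sets are non-empty. Put

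$$
\sigma(t)=\sup_{s\in S'}st,\qquad \tau(s)=\inf_{t\in T'}st,\qquad \bar p=\sup_{S'}\tau,\qquad\bar d=\inf_{T'}\sigma .
$$

The function $\phi'(s)=\sup\{\phi(x)\mid x\in K,\ xB=s\}$ is finite, concave and positively homogeneous on $K'$. Its linear majorants are the points of $T'$, and its supremum on $S'\cap K'$ is $p$. Hence $\tau\ge\phi'$ on $K'$, with equality on $\operatorname{int}K'$, and $\tau=-\infty$ outside $\operatorname{cl}K'$. In particular $p\le\bar p$. The symmetric statements hold for $\sigma$.

Suppose that $S'$ contains a point $s_1$ of $\operatorname{int}K'$. For $s\in S'\cap\operatorname{cl}K'$ and $0<\theta<1$, the point $s_\theta=(1-\theta)s+\theta s_1$ is in $S'\cap\operatorname{int}K'$, so

$$
p\ge\tau(s_\theta)\ge(1-\theta)\tau(s)+\theta\tau(s_1).
$$

Letting $\theta\to0$ gives $p=\bar p$. Moreover $\operatorname{ri}S'$ meets $\operatorname{int}K'$, so the symmetric form of (6), with the identity matrix, gives $\bar p=\bar d$.

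Suppose instead that $S'$ misses $\operatorname{int}K'$. Then some $t\ne0$ is non-positive on $S'$ and non-negative on $K'$. From $\sigma(t)\le0$ we get $t\in\operatorname{cl}L'$, so $t\in Q'$. Every $s\in S'\cap\operatorname{cl}K'$ has $st=0$ and thus lies in $P'$, by $A_4$(i). Taking any $y\in Y$ we get $\tau(s)\le sCy\le0$, whence $\bar p\le0$. The second clause of $A_4$(i) gives $xB=0$ for $x\in X$. Therefore $0\in S'$, $0\in X$ and $p\ge0$. In this case, then, $p=\bar p=0$.

By symmetry, either $d=\bar d=\bar p$ or $d=\bar d=0$. If the first alternative occurs for either program, then $p=\bar p=\bar d=d$. Otherwise $p=d=0$. q.e.d.

For the converse we transplant the square root of our first example.

**Lemma 4.** Let $U\subset P$, $V\subset Q$ be closed convex cones, $U$ not a subspace. Suppose that $0\ne t\in Q'$, $x_1\in F$, $y_1\in G$, and

$$
x_1Bt=0,\qquad\alpha=x_1Ay_1\ne0 .
$$

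Then there is a feasible pair with $\phi=0$ on $U$, $\psi=0$ on $V$, and $d-p\ge|\alpha|$.

**Proof.** The linear form $w(x)=xBt$ is non-zero and is non-negative on $K$, hence positive on $\operatorname{int}K$. It vanishes on $P$, because $t\in\operatorname{cl}L'$. For $a\ge0$ and real $b$ put

$$
\beta(a,b)=\inf_{0<\theta\le1}\Big(\frac a\theta+\theta b\Big)=
\begin{cases}2\sqrt{ab},& b\ge a,\\ a+b,& b\le a.\end{cases}
$$

This function is continuous, concave and positively homogeneous, and $\beta(0,b)=\min(0,b)$. With $u_0$ and $\ell$ as before, define

$$
\phi(x)=xAy_1-\max\big\{0,\ |xAy_1|-\beta(w(x),\ell(x))\big\},\qquad\psi(y)=x_1Ay .
$$

Then $A_1$ holds, $x_1\in X$, $y_1\in Y$, and the functions vanish on $U$ and $V$ respectively.

Let $x\in X$. The inequality $xBt'\le x_1Bt'$ extends from $t'\in L'$ to $t'=t$, so $w(x)=0$. Since also $xAy_1\le\alpha$, we obtain

$$
\phi(x)\le xAy_1-|xAy_1|\le\alpha-|\alpha| .
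$$

Let $y\in Y$ and $x\in\operatorname{int}K$. Along the half-line $x+\lambda u_0$ the product with $Ay_1$ is constant, $w$ is a positive constant, and $\ell$ tends to $+\infty$. So for large $\lambda$ the maximum in the definition of $\phi$ is zero, and

$$
xAy\ge(x+\lambda u_0)Ay\ge\phi(x+\lambda u_0)=xAy_1 .
$$

Letting $x\to x_1$ gives $\psi(y)\ge\alpha$. Thus $p\le\alpha-|\alpha|$ and $d\ge\alpha$. q.e.d.

**Theorem 2.** Let $U\subset P$, $V\subset Q$ be closed convex cones. Then $p=d$ for every feasible pair of type $(U,V)$ if and only if one of $U$, $V$ is a subspace, or $A_3$ holds, or $A_4$ holds.

**Proof.** Sufficiency follows from Lemma 1, Theorem 1 and Lemma 3. Suppose that neither cone is a subspace and that $A_3$ and $A_4$ fail. By Lemma 2 it is enough to find a feasible pair with $\phi=0$ on $U$, $\psi=0$ on $V$ and $p<d$. There are three cases.

*Case 1: (5) holds.* By symmetry let $A_3$(i) fail. This means that $F$ is not contained in the convex cone

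$$
H=\{z\in R^m\mid\text{for some }u\in U,\ \ uAy\le zAy\ \text{ for all }y\in L\}.
$$

Note that $H$ contains $U$ and $-U$. We claim that, for some $x_1\in F$, the set $X(x_1)$ of (9) is at positive distance from $U$.

Assume the contrary. Let $z=x_1-u_1$ with $x_1\in F$, $u_1\in U$, and let $\varepsilon>0$. Choose $x\in X(x_1)$ and $u\in U$ such that $z'=x-u$ has norm less than $\varepsilon$. For $v\in V$ we have $0\le xAv\le x_1Av=0$, so $x\in F$ and $z'\in F-U$. Moreover

$$
z-z'=(x_1-x)+u-u_1\in H .
$$

Repeating this step with $\varepsilon=1,\tfrac12,\tfrac13,\dots$, we write any $z\in F$ as a convergent series $\sum h_k$ with all $h_k\in H$.

In finite dimension such a sum lies in the convex cone generated by its terms (compare [13]). Indeed, otherwise proper separation would give a linear form $f$ with $f(z)\le0\le f(h_k)$ for all $k$, not all of these being equalities, contrary to $f(z)=\sum f(h_k)$. Hence $F\subset H$, and this contradiction proves the claim.

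For such an $x_1$ put $\phi=-\operatorname{dist}(\cdot,U)$ and $\psi(y)=x_1Ay$. Then $x_1\in X=X(x_1)$ and $p<0$. Also $0\in Y\subset G$, so (5) gives $d=0$.

*Case 2: (5) fails, and $UA$, $AV$ are not both $\{0\}$.* By symmetry let $Av\ne0$ for some $v\in V$. Choose $x_1\in F$, $y_1\in G$ with $x_1Ay_1\ne0$, and apply Lemma 4 with $t=Cv$.

*Case 3: $UA=\{0\}$ and $AV=\{0\}$.* Now $F=K$ and $G=L$. By symmetry let $A_4$(i) fail for a certain non-zero $t\in Q'$. If some $x_1\in K$ has $x_1Bt=0$ and $x_1B\ne0$, choose $y_1\in L$ with $x_1Ay_1\ne0$ and apply Lemma 4.

If there is no such $x_1$, then some $s\in\operatorname{cl}K'$ has $st=0$ and $s\notin P'$. Choose $y_1\in L$ with $sCy_1>0$, and put

$$
\phi(x)=xAy_1,\qquad\psi(y)=\max(0,\ sCy).
$$

These vanish on $U$ and $V$ respectively, and $0\in X$, $y_1\in Y$. For $x\in X$ the inequality $xBt'\le\max(0,st')$ extends from $t'\in L'$ to $t'=t$. It gives $xBt=0$, hence $xB=0$. Thus $p=0$. For $y\in Y$ the inequality $s'Cy\ge s'Cy_1$ extends from $s'\in K'$ to $s'=s$. Thus $d\ge sCy_1>0$. q.e.d.

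Theorems 1 and 2 speak of all pairs of a given type. A single pair, such as a linear one on orthants, may satisfy (2) although its type fails our conditions. Letting the type vary too, we obtain a condition on $A$, $K$, $L$ alone.

**Theorem 3.** No feasible pair has a gap if and only if either $A_4$ holds, or $A_3$ holds for every choice of rays $U\subset P$, $V\subset Q$.

**Proof.** A ray is not a subspace, so necessity follows from Theorem 2. Conversely, if a feasible pair has a gap, its two cones are non-zero by Lemma 1. Choose a ray in each. Lemma 2 gives a pair with the same gap whose type consists of these rays. By Theorem 2, $A_4$ fails, and $A_3$ fails for these rays. q.e.d.

When $K'$ and $L'$ are closed, as they are for polyhedral $K$ and $L$, assumption $A_4$ is equivalent to the following simpler one.

**Assumption $A_4'$.** At least one of these holds:

a) $r\le1$.

b) $xA=0$ and $Ay=0$ for some $x\in\operatorname{int}K$, $y\in\operatorname{int}L$.

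c) The product $st$ is positive for all non-zero $s\in\operatorname{cl}K'$, $t\in\operatorname{cl}L'$, or is negative for all of them.

Since $\operatorname{int}K'=(\operatorname{int}K)B$, and similarly for $L'$, condition (b) says that $K'=L'=R^r$. It therefore makes $P'=Q'=\{0\}$. Under (a) or (c), non-zero $s\in\operatorname{cl}K'$ and $t\in\operatorname{cl}L'$ are never orthogonal. So $A_4'$ implies $A_4$ for all cones.

Conversely, let $A_4$ hold with $K'$, $L'$ closed and $r\ge2$. Each non-zero $t\in Q'$ is then positive on $K'\setminus\{0\}$, a property which survives small changes of $t$. So $Q'\setminus\{0\}$ is both open and closed in $L'\setminus\{0\}$. The latter set is connected, since $L'$ is convex with interior points and $r\ge2$. Hence $Q'\ne\{0\}$ implies (c), and by symmetry so does $P'\ne\{0\}$.

Finally let $P'=Q'=\{0\}$. The polar cone $\{s\mid st\le0,\ \text{all }t\in L'\}$ must meet $\operatorname{int}K'$, since otherwise separation would give a non-zero point of $Q'$. A common point lies in $P'$, so $0\in\operatorname{int}K'$ and $K'=R^r$. By symmetry $L'=R^r$, and (b) holds.

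Closedness cannot be dropped from this equivalence. Take $K=L=R^3_+\cap\{\xi_2^2\le\xi_1\xi_3\}$ and $xAy=\xi_1\eta_2-\xi_2\eta_1$, with $xB=(\xi_1,\xi_2)$ and $Cy=(\eta_2,-\eta_1)$. Then

$$
K'=\{s_1>0,\ s_2\ge0\}\cup\{0\},\qquad L'=\{t_1\ge0,\ t_2<0\}\cup\{0\},
$$

and $P'$, $Q'$ are the rays through $(0,1)$ and $(1,0)$. Here $A_4$ holds and $A_4'$ does not.

We close by returning to the setting of [5].

**Theorem 4.** Let $K=R^m_+$, $L=R^n_+$, $A=(a_{ij})$. For closed convex cones $U\subset P$, $V\subset Q$, let $A_0$ be the possibly empty submatrix with rows and columns

$$
I=\{i\mid (Av)_i=0,\ \text{all }v\in V\},\qquad J=\{j\mid(uA)_j=0,\ \text{all }u\in U\}.
$$

I) Statement (2) holds for every feasible pair of type $(U,V)$ if and only if $A_2$ holds or $A_0=0$.

II) We have $p=d$ for every feasible pair of type $(U,V)$ if and only if $U=\{0\}$, or $V=\{0\}$, or $A_0=0$, or $A$ is of one of three kinds:

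- $A$ has rank at most one;
- $xA=0$ and $Ay=0$ for some strictly positive $x$ and $y$;
- after deletion of zero rows and columns, the entries of $A$ are all positive or all negative.

III) Some feasible pair has a gap if and only if there are an entry $a_{ij}\ne0$ and non-zero vectors $x\ge0$, $y\ge0$ such that

$$
xA\le0,\qquad Ay\ge0,\qquad(xA)_j=0,\qquad(Ay)_i=0,\qquad(xA,Ay)\ne(0,0). \tag{10}
$$

**Proof.** The faces $F$, $G$ consist of the non-negative vectors supported on $I$, $J$, so (5) says that $A_0=0$. This in turn implies $A_3$. Indeed, by summing, choose $u\in U$ with $(uA)_j<0$ for all $j\notin J$. For $x\in F$ the vectors $uA$ and $xA$ vanish on $J$, so $\lambda uA\le xA$ for large $\lambda$. This is $A_3$(i), and (ii) follows by symmetry. The three kinds of matrices are those satisfying (a), (b), (c) of $A_4'$, and the only subspace of an orthant is $\{0\}$. Thus (I) and (II) follow from Theorems 1 and 2.

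If (10) holds, assume by symmetry that $Ay\ne0$. Apply Lemma 4 to the rays through $x$ and $y$, with $t=Cy$ and with the $i$-th and $j$-th unit vectors as $x_1$ and $y_1$. This gives a gap.

Conversely, let a feasible pair of type $(U,V)$ have a gap. Then $U$, $V$ are non-zero, $A_0\ne0$, and $A_4$ fails. If $UA$, $AV$ are not both $\{0\}$, a non-zero entry of $A_0$ and suitable $x\in U$, $y\in V$ satisfy (10).

Otherwise assume by symmetry that $A_4$(i) fails. As $K'$, $L'$ are closed, there are $y\in Q$ and $x_1\ge0$ with $Ay\ne0$, $x_1A\ne0$ and $x_1Ay=0$. Some index $i$ in the support of $x_1$ belongs to a non-zero row of $A$, and then $(Ay)_i=0$. Choose $j$ with $a_{ij}\ne0$, and any non-zero $x\in U$. Since $xA=0$, (10) holds. q.e.d.

To test (10), ask for each $j$ whether the cone $P\cap\{x\mid(xA)_j=0\}$ contains a point whose coordinates sum to $1$, and whether it contains a point for which those of $xA$ sum to $-1$. Ask the symmetric questions for each $i$. Thus $2(m+n)$ systems of linear inequalities decide whether $A$ admits a gap for some feasible pair. For example, a matrix whose row sums and column sums all vanish admits none, although $A_2$ may then fail for both programs at once.
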